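# Sharp asymptotic bounds on the number of deaths that progression data can save in event-driven trials with progression-free and overall survival

Claude

*Autonomous unpublished manuscript*

## Abstract

Oncological trials with the primary endpoints progression-free survival (PFS) and overall survival (OS) usually end at a target number of deaths. Danzer et al. (2025) lower this target by about 5% by exhausting the family-wise error rate. Their benchmark is a log-rank test of OS alone at the full level. That test ignores what a progression reveals about a patient who is alive at the cutoff, and we determine how far it can be surpassed.

We consider 1:1 randomisation, local alternatives, and all tests based on PFS and OS data that keep their level when the OS curves coincide. Suppose that the disease follows a time-homogeneous Markov model in which progression does not lower the death intensity, and that a share $p$ of PFS events are progressions. Then no test saves more than a fraction $p/2$ of the deaths needed by the optimally weighted log-rank test. Without drop-out and with a non-increasing recruitment rate, the bound is $p/4$. Both constants are sharp when time-varying hazard ratios are allowed. Under proportional OS hazards, an example saves more than one seventh.

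Without the Markov property, the saving can approach 100%. If OS hazards are proportional and progression is prognostically unfavourable, a different sharp bound applies: a PFS event is worth at most one death. In the four Markov baseline models of Danzer et al., progression data can save less than 6%.

## 1 Introduction

The duration of a confirmatory oncological trial is largely determined by the number of deaths required for the analysis of overall survival (OS). If progression-free survival (PFS) is a second primary endpoint, part of the significance level goes to PFS and this number increases. Danzer et al. (2025) recover much of the loss. They derive the joint distribution of the log-rank statistics at event-driven cutoffs and insert it into the closed testing framework of Anderson et al. (2022), which exhausts the family-wise error rate (FWER). As the reference for the highest OS power, they use a single log-rank test at the full level.

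Little room is left below this reference. At 80% power, raising the one-sided level from their Bonferroni value 0.02 to the full 0.025 saves 6.4% of the deaths under proportional hazards. A substantial further improvement must therefore use the dependence between PFS and OS in the OS statistic itself.

It is well known that this is possible. Robins and Rotnitzky (1992) showed how intermediate data recover information lost to censoring, and Lu and Tsiatis (2008) augmented the log-rank test accordingly. The gain from progression data has been studied in particular models by Finkelstein and Schoenfeld (1994), Gray (1994) and Cook and Lawless (2001), and was often found to be modest. The closest work is that of Mukhin et al. (2026). They give an exact identity for the variance reduction in estimating survival probabilities and restricted means, and Du et al. (2026) treat limited monitoring of recurrence. These identities evaluate the gain for a given model, censoring distribution and estimand. We are not aware of a sharp bound that holds uniformly over them.

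We obtain such bounds for the models and designs considered by Danzer et al. They apply to every valid procedure, whatever its test statistics, interim analyses and spending functions. The reduction from power to variances is standard semiparametric theory (van der Vaart, 1998; Nan et al., 2004). The new ingredients are inequalities for the illness-death process and the examples that show them to be sharp. One step, an integration by parts followed by completing a square, is borrowed from the classical proofs of Hardy-type inequalities.

Section 2 defines the saving of a test. Section 3 presents the bounds and the tests that approach them. Section 4 evaluates the bounds in the scenarios of Danzer et al., Section 5 turns to closed testing and planning, and Section 6 discusses limitations. Formal statements and proofs are collected in the technical appendix.

## 2 Local power of tests for OS

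The trial has $n$ independent patients. Each has a group $Z\in\{0,1\}$ with $\mathbb P[Z=1]=1/2$, event times $0<T_{\rm PFS}\le T_{\rm OS}<\infty$, a recruitment date $R\ge0$ with distribution function $F_R$, and a drop-out time $C$. The variables $R$ and $C$ are independent of each other and of everything else. Let $\mathcal F_s$ be generated by the course of disease up to time $s$ after entry. Its states are 0 (progression-free), 1 (alive after progression) and 2 (dead). At calendar time $t$, the potential follow-up and its tail are

$$c(t)=C\wedge(t-R)_+,\qquad G_t(s)=\mathbb P[c(t)\ge s].$$

We fix a baseline law $P$ of $(T_{\rm PFS},T_{\rm OS})$ under which $T_{\rm OS}$ has a density. Its distribution, survival and cumulative hazard functions are $F$, $S$ and $\Lambda$. Expectations refer to $P$ unless stated otherwise.

The final cutoff $A_{\rm OS}$ is the date of death number $\lceil r_{\rm OS}n\rceil$. We assume that $\mathbb P[T_{\rm OS}\le c(t)]$ is below $r_{\rm OS}$ for $t<\tau$ and above it for $t>\tau$, and that $S(\tau)>0$. Then $A_{\rm OS}\to\tau$ in probability by the law of large numbers. We write $G=G_\tau$, so that $\int G\,dF=r_{\rm OS}$.

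In a *local sequence*, group $g$ has a law $P_n^g$ with score $h^g\in L^2(P)$, meaning that

$$\int\Big[\sqrt n\big(\sqrt{dP_n^g}-\sqrt{dP}\big)-\tfrac12h^g\sqrt{dP}\Big]^2\to0 .$$

The treatment may thus affect all three transitions. Put $M(s)=\mathbb 1\{T_{\rm OS}\le s\}-\Lambda(T_{\rm OS}\wedge s)$. The map $w\mapsto\int w\,dM$ is an isometry from $L^2(F)$ onto the centred square-integrable functions of $T_{\rm OS}$ (Efron and Johnstone, 1990). Hence there is a unique $\theta\in L^2(F)$ with

$$\mathbb E[h^0-h^1\mid T_{\rm OS}]=\int\theta\,dM .$$

To first order, $-\theta(s)/\sqrt n$ is the log hazard ratio for OS. Proportional hazards correspond to constant $\theta$.

A *test of OS* is any decision based on the data observed up to $A_{\rm OS}$. This includes the OS decision of a group-sequential closed procedure. We call it *valid* if the upper limit of its rejection probability is at most $\alpha$ along every local sequence whose two OS curves agree on some fixed interval $[0,t]$ with $t>\tau$.

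Every procedure with strong finite-sample FWER control is valid. Indeed, giving all survivors at time $t$ the same residual life distribution makes the OS curves agree everywhere. With probability tending to one, this does not alter the observed data.

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Our benchmark is the limiting power of the full-level log-rank test with the optimal weight $\theta$ (Schoenfeld, 1981),

$$\Phi\big(\tfrac12\sqrt D-z_\alpha\big),\qquad D=\int\theta^2G\,dF. \tag{1}$$

For constant $\theta>0$, this is the ordinary log-rank test used by Danzer et al., and $D=\theta^2r_{\rm OS}$.

If another test has limiting power $\Phi(\frac12\sqrt I-z_\alpha)$, the benchmark needs $I/D$ times as many patients and deaths to match it. We say that the test *saves* the fraction $1-D/I$. The *maximal saving* $\sigma$ of a model and design is the smallest number in $[0,1]$ such that

$$\limsup_{n\to\infty}\ \text{power}\ \le\ \Phi\Big(\tfrac12\sqrt{D/(1-\sigma)}-z_\alpha\Big) \tag{2}$$

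for all valid tests and all local sequences with $D>0$.

## 3 Bounds on the number of deaths that can be saved

### 3.1 Markov illness-death models

Let $P$ be Markov with continuous intensities $\lambda_{01}>0$, $\lambda_{02}\ge0$ and $\lambda_{12}>0$. Let $x(s)$ be the probability that a patient alive at time $s$ has progressed. Define the functions

$$\delta=\lambda_{12}-\lambda_{02},\quad \lambda=\lambda_{02}+\delta x,\quad \omega=\frac{\lambda_{01}}x+\lambda_{12}-\delta x,\quad \varrho=\delta\sqrt{\frac{x(1-x)}{\lambda\,\omega}} . \tag{3}$$

Here $\lambda$ is the OS hazard. Theorem 1 shows that, for every recruitment and drop-out distribution,

$$\sigma\le\kappa:=\sup_{0<s\le\tau}\varrho(s)^2 .$$

Now let the intensities be constant with $\lambda_{12}\ge\lambda_{02}$, and put $p=\lambda_{01}/(\lambda_{01}+\lambda_{02})$. Then $\kappa\le p/2$. If there is no drop-out and $F_R^{1/\gamma}$ is concave for some $\gamma>0$, the bound improves to

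$$\sigma\ \le\ \frac{\gamma}{\gamma+1}\,\kappa\ \le\ \frac{\gamma}{\gamma+1}\cdot\frac p2 . \tag{4}$$

A constant or declining recruitment rate corresponds to $\gamma=1$, whenever recruitment ends. **In these designs, no valid test saves more than one quarter of the deaths.** A rate that grows linearly from zero corresponds to $\gamma=2$ and gives the bound $p/3$.

By Theorem 2, the right-hand side of (4) is sharp for every $p$ and $\gamma$. Letting $\gamma\to\infty$ shows that $p/2$ is sharp for unrestricted recruitment. The extremal situations combine short survival after progression with a late treatment effect. Theorem 2 also contains an example with proportional OS hazards and uniform recruitment in which more than one seventh of the deaths is saved.

### 3.2 General illness-death models

The Markov property cannot be dropped. If death follows progression after a fixed delay, the saving can be arbitrarily close to one, even with uniform recruitment and proportional hazards.

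A bound in terms of event counts remains. We call progression *unfavourable* if no history has a better prognosis than being alive and progression-free, in the sense that

$$\mathbb E[\Lambda(T_{\rm OS})\mid\mathcal F_s]\le\mathbb E[\Lambda(T_{\rm OS})\mid T_{\rm PFS}>s]\quad\text{a.s.} \tag{5}$$

whenever $\mathbb P[T_{\rm PFS}>s]>0$. This holds if residual life after progression is stochastically no longer than that of a progression-free patient. In particular, it holds in Markov models with $\lambda_{12}\ge\lambda_{02}$.

Let $r^*=\mathbb P[T_{\rm PFS}\le c(\tau)]$ be the share of patients with a PFS event at the final cutoff. Under (5) and for constant $\theta>0$, Theorem 3 gives the sharp bound

$$\limsup_{n\to\infty}\ \text{power}\ \le\ \Phi\big(\tfrac12\theta\sqrt{r^*}-z_\alpha\big). \tag{6}$$

This is the power of a log-rank test with as many deaths as the trial has PFS events.

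### 3.3 Tests that approach the bounds

Our examples have no drop-out and all use the following statistic. Choose a grid $0=s_0<\dots<s_K<\tau$ and a bounded weight $w$ that vanishes after $s_K$. Put $\varphi=\int w\,dM$ and $N_l=\mathbb E[\varphi\mid\mathcal F_{s_l}]$. We take bounded versions, defined for every course of disease, with $N_0=0$ and $N_K=\varphi$. For each group $g$, let

$$\hat m_g=\sum_{l=1}^K\operatorname{mean}\big\{N_{l,i}-N_{l-1,i}:\ Z_i=g,\ R_i\le A_{\rm OS}-s_l\big\}. \tag{7}$$

The test rejects if the studentised difference $\hat m_0-\hat m_1$ exceeds $z_\alpha$. It accepts if this statistic is undefined.

Each increment is averaged over the patients with enough potential follow-up to contribute it. The increments add up to a function of $T_{\rm OS}$ alone. The difference is therefore asymptotically centred under equal OS curves, even if $P$ is misspecified or PFS differs between the groups. The construction is a discrete form of the augmentation of Robins and Rotnitzky (1992).

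## 4 Numerical evaluation

For constant intensities, $\kappa$ is at most the supremum over $0<x<1$ of

$$\frac{\delta^2x^2(1-x)}{(\lambda_{02}+\delta x)(\lambda_{01}+\lambda_{12}x-\delta x^2)} .$$

Table 1 evaluates this expression for the four baseline models of Danzer et al. The values apply to any recruitment, independent drop-out and cutoff.

We also compare with their Bonferroni design. Under proportional OS hazards and at 80% power, raising the level from 0.02 to 0.025 multiplies the required number of deaths by

$$\Big(\frac{z_{0.025}+z_{0.2}}{z_{0.02}+z_{0.2}}\Big)^2\approx0.9363 .$$

The total saving of any valid procedure is thus at most about $1-0.9363\,(1-\kappa)$.

| Model | $(\lambda_{01},\lambda_{02},\lambda_{12})$ | Bound on $\sigma$ | Bound on saving over Bonferroni | Saving reported by Danzer et al. |
|---|---|---|---|---|
| 1 | (0.06, 0.30, 0.30) | 0 | 6.4% | 5.7% |
| 2 | (0.30, 0.28, 0.50) | 3.3% | 9.5% | 3.9% |
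| 3 | (0.140, 0.112, 0.250) | 5.9% | 11.9% | 5.3% |
| 4 | (0.18, 0.06, 0.17) | 5.8% | 11.8% | 4.6% |

*Table 1: Asymptotic upper bounds, rounded up. The last column stems from simulations under fixed alternatives with non-proportional OS hazards, so the comparison with it is only indicative.*

## 5 Practical issues

### 5.1 Use within a closed testing procedure

The statistic (7) can be combined with an earlier log-rank test of PFS at level $\alpha_1<\alpha$. One tests OS at level $\alpha$ if the PFS hypothesis has been rejected, and at level $\alpha-\alpha_1$ otherwise. This familiar recycling rule controls the FWER asymptotically whenever both marginal tests keep their levels. Its OS power falls short of that of the full-level test (7) by at most the probability of not rejecting the PFS hypothesis.

In the proportional hazards example of Theorem 2, recycling is not even needed to beat the benchmark. At level 0.02 and 80% power, the test requires less than $(6/7)/0.9363<0.92$ times the deaths of the log-rank test at level 0.025. Such a trial also tests PFS and still needs 8% fewer deaths than a log-rank trial of OS alone.

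### 5.2 Planning

Under proportional OS hazards with hazard ratio HR, (2) turns Schoenfeld's formula into a lower bound. To first order, any valid procedure with OS power $1-\beta$ needs at least

$$(1-\sigma)\,\frac{4(z_\alpha+z_\beta)^2}{(\log{\rm HR})^2}$$

deaths. If the trial is planned with a Markov model, $\kappa$ follows directly from the planning intensities. It shows before any simulation whether a more elaborate OS test could be worthwhile.

## 6 Discussion

The full-level log-rank test is not a ceiling for OS power, but in the usual planning models the true ceiling is not far above it. For the baseline models and the level split of Danzer et al., under proportional OS hazards and at 80% power, all improvements together save less than 12% of the deaths of the Bonferroni design. Much larger savings are possible when the time from progression to death is long and predictable.

Our results are first-order statements for local alternatives. They do not cover baseline covariates, or tests that keep their level only within a parametric model or under a surrogacy assumption. The bounds on $\sigma$ in Theorem 1 are shown to be sharp over time-varying hazard ratios. We have not determined the best constant under proportional hazards alone. For constant intensities with $\lambda_{12}\ge\lambda_{02}$, uniform recruitment and no drop-out, it lies between 0.147 and 1/4.

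## References

Anderson, K. M., Guo, Z., Zhao, J. and Sun, L. Z. (2022). A unified framework for weighted parametric group sequential design. *Biometrical Journal* 64, 1219–1239.

Cook, R. J. and Lawless, J. F. (2001). Some comments on efficiency gains from auxiliary information for right-censored data. *Journal of Statistical Planning and Inference* 96, 191–202.

Danzer, M. F., Rufibach, K., Beyersmann, J. and Schmidt, R. (2025). Exhausting the type I error level in event-driven group-sequential designs with a closed testing procedure for progression-free and overall survival. arXiv:2512.08658.

Du, Z., Kong, W. and Li, W. (2026). Efficient causal survival inference under limited surrogate monitoring. arXiv:2611.00553.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* 18, 38–62.

Finkelstein, D. M. and Schoenfeld, D. A. (1994). Analysing survival in the presence of an auxiliary variable. *Statistics in Medicine* 13, 1747–1754.

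Gray, R. J. (1994). A kernel method for incorporating information on disease progression in the analysis of survival. *Biometrika* 81, 527–539.

Lu, X. and Tsiatis, A. A. (2008). Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika* 95, 679–694.

Mukhin, Y., Oprea, T., Anderer, A., Yu, C. L. and Bradic, J. (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.

Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Annals of Statistics* 32, 723–753.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Schoenfeld, D. (1981). The asymptotic properties of nonparametric tests for comparing survival distributions. *Biometrika* 68, 316–319.

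van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Supplementary Material

## A Technical appendix

For centred $h\in L^2(P)$, write $\Pi_sh=\mathbb E[h\mid\mathcal F_s]$ and $Q_h(s)=\mathbb E[(\Pi_sh)^2]$. For a weight $w$ on $[0,t]$, write $\varphi_w=\int_0^tw\,dM$ and $Q_w=Q_{\varphi_w}$.

The first three lemmas translate statements about power into statements about $Q$. We use two facts from van der Vaart (1998, Lemmas 25.34 and 25.14):

- Differentiability in quadratic mean passes to a measurable function of the data, and the new score is the conditional expectation of the old one.
- For a sequence with score $a$, the log likelihood ratio of $n$ observations against the baseline is $n^{-1/2}\sum_ia_i-\frac12\mathbb E[a^2]+o_P(1)$.

In particular, local sequences are contiguous to the baseline, and $A_{\rm OS}\to\tau$ in probability along them.

**Lemma 1.** *Fix a local sequence and $t>\tau$. Let $h\in L^2(P)$ satisfy $\mathbb E[h\mid T_{\rm OS}\wedge t]=\int_0^t\theta\,dM$. Then the upper limit of the power of any valid test is at most*

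$$\Phi\Big(\tfrac12\Big(\int_0^tG_t\,dQ_h\Big)^{1/2}-z_\alpha\Big).$$

*Proof.* Put $f^0=h^0-h/2$ and $f^1=h^1+h/2$. Then $\mathbb E[f^0-f^1\mid T_{\rm OS}\wedge t]=0$. There are bounded centred $\tilde f^0,\tilde f^1$ with the same property that are arbitrarily close to $f^0,f^1$ in $L^2(P)$. To obtain them, truncate and centre the sum $f^0+f^1$, then truncate the difference and subtract its conditional expectation given $T_{\rm OS}\wedge t$.

The laws $(1+\tilde f^g/\sqrt n)\,dP$ form a local sequence with equal OS curves on $[0,t]$. Along it, the test has asymptotic level at most $\alpha$.

Let $O$ consist of $Z$, $R$, $C$ and the course of disease up to $c(t)$. On the event $\{A_{\rm OS}\le t\}$, whose probability tends to one, the test is based on $O_1,\dots,O_n$. By the two facts above, the log likelihood ratio of the given sequence against the null sequence is asymptotically $\mathcal N(-b^2/2,b^2)$ under the latter, where

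$$b^2=\mathbb E\big[\mathbb E[h^Z-\tilde f^Z\mid O]^2\big].$$

The Neyman–Pearson lemma bounds the limiting power by $\Phi(b-z_\alpha)$. As $\tilde f^g\to f^g$, we have $b^2\to\frac14\mathbb E[Q_h(c(t))]=\frac14\int_0^tG_t\,dQ_h$. ∎

**Lemma 2.** *Let $t>\tau$ and $\sigma_0<1$. Let $H\ge G_t$ be bounded and non-increasing on $(0,t]$, with $H(t)>0$. Suppose that*

$$\int_0^t\frac{dQ_w}H\ \ge\ (1-\sigma_0)\int_0^t\frac{w^2}H\,dF \tag{8}$$

*for all continuous $w$ on $[0,t]$. Then some $h$ as in Lemma 1 satisfies*

$$\int_0^tG_t\,dQ_h\le\frac1{1-\sigma_0}\int_0^t\theta^2H\,dF.$$

*Proof.* Both sides of (8) are continuous in $w\in L^2(F)$, so (8) holds for all such $w$.

On the centred $\mathcal F_t$-measurable functions in $L^2(P)$, the projections $\Pi_s$ form a resolution of the identity. The operator $\mathcal H=\int_0^tH(s)\,d\Pi_s$ is therefore positive and boundedly invertible, with

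$$\langle h,\mathcal Hh\rangle=\int_0^tH\,dQ_h,\qquad\langle h,\mathcal H^{-1}h\rangle=\int_0^t\frac{dQ_h}H .$$

The compression of $\mathcal H^{-1}$ to the closed subspace $\{\varphi_w\}$ of centred functions of $T_{\rm OS}\wedge t$ is also boundedly invertible. Hence there is a $w$ such that $h=\mathcal H^{-1}\varphi_w$ satisfies $\mathbb E[h\mid T_{\rm OS}\wedge t]=\varphi_\theta$. For this choice,

$$I:=\int_0^tH\,dQ_h=\int_0^t\frac{dQ_w}H=\langle\varphi_w,h\rangle=\int_0^tw\theta\,dF .$$

The Cauchy–Schwarz inequality and (8) give

$$I^2\le\int_0^t\frac{w^2}H\,dF\int_0^t\theta^2H\,dF\le\frac I{1-\sigma_0}\int_0^t\theta^2H\,dF .$$

The claim follows because $G_t\le H$. ∎

For the converse direction we work on $[0,\tau]$ and put

$$V(w)=\int_0^\tau\frac{dQ_w}G,\qquad V_0(w)=\int_0^\tau\frac{w^2}G\,dF .$$

**Lemma 3.** *Suppose there is no drop-out and $F_R$ is continuous, with $F_R(a)>0$ for all $a>0$. Let $w$ be bounded with $0<V_0(w)<\infty$. For any local sequence, there are valid tests of the form (7) with limiting power arbitrarily close to*

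$$\Phi\Big(\frac{\int_0^\tau w\theta\,dF}{2\sqrt{V(w)}}-z_\alpha\Big).$$

*Proof.* First let $w$ vanish after $s_K<\tau$. Put $B_l=N_l-N_{l-1}$, and let $\mathbb E_g$ denote expectation in group $g$. The variables $\mathbb 1\{Z=g,R\le a\}(B_l-\mathbb E_gB_l)$, indexed by $a$, have mean zero. They form a Donsker class, being a fixed bounded function times indicators of half-lines, and they are $L^2$-continuous in $a$. We may therefore replace $A_{\rm OS}$ by its limit and obtain

$$\sqrt n\,(\hat m_g-\mathbb E_g\varphi_w)=\frac2{\sqrt n}\sum_{i:Z_i=g}\sum_{l=1}^K\frac{\mathbb 1\{R_i\le\tau-s_l\}}{G(s_l)}\,(B_{l,i}-\mathbb E_gB_l)+o_P(1). \tag{9}$$

Replacing $\tau$, $G(s_l)$ and $\mathbb E_gB_l$ in the summands by their empirical counterparts gives a consistent variance estimate, which we use for studentising. The same expansion holds under any fixed pair of group laws for which $A_{\rm OS}$ has a finite constant limit above $s_K$, with that limit in place of $\tau$.

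Under $P$, the $B_l$ are orthogonal martingale increments. Thus $\sqrt n(\hat m_0-\hat m_1)$ has asymptotic variance

$$4\sum_{l=1}^K\frac{Q_w(s_l)-Q_w(s_{l-1})}{G(s_l)} .$$

This tends to $4V(w)$ as the grid is refined. By (9) and Le Cam's third lemma, the asymptotic mean along a local sequence is

$$\sum_{l=1}^K\mathbb E[B_l(h^0-h^1)]=\mathbb E[\varphi_w(h^0-h^1)]=\int_0^\tau w\theta\,dF .$$

It vanishes if the OS curves agree on $[0,\tau]$. This proves validity and the claim for such $w$.

For general $w$, note that $Q_w(s)\ge\int_0^sw^2dF$, with equality at $s=\tau$. This holds because $\mathcal F_s$ contains the survival history. Since $1/G$ is non-decreasing, it follows that $V\le V_0$.

The truncations $w_\varepsilon=w\mathbb 1_{[0,\tau-\varepsilon]}$ satisfy $V_0(w-w_\varepsilon)\to0$. As $\sqrt V$ is a seminorm, $V(w_\varepsilon)\to V(w)$. The means converge by dominated convergence. ∎

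We can now prove the main bound. Its core is inequality (8) for Markov models.

**Theorem 1.** *Let $P$ be Markov with continuous intensities $\lambda_{01}>0$, $\lambda_{02}\ge0$ and $\lambda_{12}>0$.*

1. *For all recruitment and drop-out distributions, $\sigma\le\kappa<1$.*
2. *If $\lambda_{12}\ge\lambda_{02}$ and $x$ is non-decreasing, then $\kappa\le\frac12\sup_{s\le\tau}\lambda_{01}/(\lambda_{01}+\lambda_{02})$. For constant intensities, $x$ is always increasing.*
3. *Suppose the intensities are constant with $\lambda_{12}\ge\lambda_{02}$, there is no drop-out, and $F_R^{1/\gamma}$ is concave on $[0,\infty)$ for some $\gamma>0$. Then $\sigma\le\gamma\kappa/(\gamma+1)$.*

*Proof.* **Two expressions for $Q_w$.** Let $w$ be continuous on $[0,t]$. Let $m_j(s)$ be the expectation of $\int_s^tw\,dM$ given state $j\in\{0,1\}$ at time $s$, and put $k=m_1-m_0$. Since $M$ is a martingale in its own filtration, $(1-x)m_0+xm_1=0$. Hence $m_0=-xk$ and $m_1=(1-x)k$.

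The backward equations are

$$m_1'=\lambda w-\lambda_{12}(w-m_1),\qquad m_0'=\lambda w-\lambda_{01}k-\lambda_{02}(w-m_0).$$

Subtracting them gives

$$k'=-\delta w+(\lambda_{01}+\lambda_{12}-\delta x)\,k,\qquad k(t)=0. \tag{10}$$

By the Markov property, $\Pi_s\varphi_w$ equals $\int_0^sw\,dM$, plus $m_j(s)$ if the patient is alive in state $j$. This martingale has paths of finite variation. Its jumps at the transitions $0\to1$, $0\to2$ and $1\to2$ are $k$, $w+xk$ and $w-(1-x)k$. Its variance is the expected sum of squared jumps, so

$$Q_w'=S\big[(1-x)\lambda_{01}k^2+(1-x)\lambda_{02}(w+xk)^2+x\lambda_{12}(w-(1-x)k)^2\big]. \tag{11}$$

The bracket expands to $\lambda w^2-2\delta x(1-x)wk+x(1-x)\omega k^2$. With $u=w\sqrt{S\lambda}$ and $y=k\sqrt{Sx(1-x)}$, we have $u^2ds=w^2dF$ and

$$Q_w'=u^2-2\varrho\sqrt\omega\,uy+\omega y^2=(1-\varrho^2)u^2+(\varrho u-\sqrt\omega\,y)^2. \tag{12}$$

On the other hand, $\int_0^sw\,dM$ is constant among survivors at time $s$, whereas $m_j(s)$ has mean zero and variance $x(1-x)k^2$ among them. Therefore

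$$Q_w(s)=\int_0^su^2+J(s),\qquad J:=y^2,\qquad J(0)=J(t)=0. \tag{13}$$

**Part 1.** For $s>0$,

$$\lambda\omega>\big((1-x)\lambda_{02}+x\lambda_{12}\big)\big(x\lambda_{02}+(1-x)\lambda_{12}\big)\ge x(1-x)\delta^2 ,$$

so $\varrho^2<1$. Moreover, $\varrho^2\le x\delta^2/(\lambda_{01}\lambda_{12})\to0$ as $s\to0$. By continuity, $\kappa_t:=\sup_{0<s\le t}\varrho^2<1$, and $\kappa_t\to\kappa$ as $t\downarrow\tau$.

By (12), inequality (8) holds for every $H$ with $\sigma_0=\kappa_t$. Apply Lemmas 1 and 2 with $t=\tau+\varepsilon$ and $H=G_t+\varepsilon$. As $\varepsilon\to0$, dominated convergence gives $\int_0^t\theta^2H\,dF\to D$. Hence $\sigma\le\kappa$.

**Part 2.** The forward equations give $x'=(1-x)(\lambda_{01}-\delta x)$. Thus $x$ is non-decreasing exactly when $\delta x\le\lambda_{01}$. For constant intensities this holds strictly, because

$$\lambda_{01}-\delta x(s)=\lambda_{01}\exp\Big(-\delta\int_0^s(1-x)\Big). \tag{14}$$

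If $0\le\delta x\le\lambda_{01}$, then $\omega=\lambda_{01}/x+\lambda_{02}+\delta(1-x)\ge2\delta(1-x)$. Consequently,

$$\varrho^2=\frac{\delta x}{\lambda_{02}+\delta x}\cdot\frac{\delta(1-x)}\omega\le\frac{\lambda_{01}}{\lambda_{01}+\lambda_{02}}\cdot\frac12 .$$

**Part 3.** Let $H$ be smooth, positive and non-increasing on $[0,t]$, with $H^{1/\gamma}$ concave. For $\mu=-H'/H\ge0$, concavity means $\mu'\ge\mu^2/\gamma$. Integrating (13) by parts gives

$$\int_0^t\frac{u^2}H\,ds-\int_0^t\frac{dQ_w}H=\int_0^t\frac{\mu J}H\,ds=:\Gamma. \tag{15}$$

This is the gain identity of Mukhin et al. (2026), written for a general weight. It remains to bound $\Gamma$.

Comparing (12) with the derivative of (13) yields

$$J=\frac{J'}\omega+\frac{2\varrho uy}{\sqrt\omega}. \tag{16}$$

The function $1/\omega=x/(\lambda_{01}+\lambda_{12}x-\delta x^2)$ is smooth on $[0,t]$. It is non-decreasing by (3), since $x$ increases and $\delta\ge0$. Hence

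$$\Big(\frac\mu{\omega H}\Big)'\ge\frac{\mu'+\mu^2}{\omega H}\ge\frac{\gamma+1}\gamma\cdot\frac{\mu^2}{\omega H}.$$

Insert (16) into $\Gamma$ and integrate the term with $J'$ by parts. The boundary terms vanish by (13). With $\zeta=\mu y/\sqrt\omega$, we obtain

$$\Gamma\le\int_0^t\Big(2\varrho u\zeta-\frac{\gamma+1}\gamma\zeta^2\Big)\frac{ds}H\le\frac\gamma{\gamma+1}\int_0^t\frac{\varrho^2u^2}H\,ds .$$

Thus (8) holds with $\sigma_0=\gamma\kappa_t/(\gamma+1)$.

Finally, we choose $H$. The concave function $f=F_R^{1/\gamma}$ is positive on $(0,\infty)$. Let $f_\varepsilon(a)$ be the average of $f(a+b)$ with respect to a smooth density for $b$ supported in $[\varepsilon,2\varepsilon]$. Then $f_\varepsilon$ is smooth, positive, non-decreasing and concave on $[0,\infty)$.

For $t=\tau+\varepsilon$, the function $H(s)=f_\varepsilon(t-s)^\gamma$ has the required properties and satisfies $G_t\le H\le G_{t+2\varepsilon}$ on $(0,t]$. Apply Lemmas 1 and 2 and let $\varepsilon\to0$. ∎

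To construct examples, we prescribe $k$ with $k(\tau)=0$ and read off $w$ from (10), taking $t=\tau$. Since (10) has a unique solution, the prescribed function is indeed the $k$ that belongs to this $w$.

**Theorem 2.** *Let the intensities be constant, let there be no drop-out, and let $F_R(a)=(a/\tau)^\gamma$ on $[0,\tau]$. Choose $r_{\rm OS}=\int G\,dF$, so that the final cutoff tends to $\tau$.*

1. *For fixed $\lambda_{01}>0$, $\lambda_{02}\ge0$, $\tau>0$ and $\gamma>0$,*
$$\lim_{\lambda_{12}\to\infty}\sigma=\frac\gamma{\gamma+1}\cdot\frac p2 .$$
2. *Let $\gamma=1$, $\tau=3$, $\lambda_{02}=0$ and $\lambda_{12}=1$. For all sufficiently small $\lambda_{01}>0$, a valid test saves more than $1/7$ against every local sequence with constant $\theta>0$.*

*Proof.* **Part 1.** The upper bound is Theorem 1. For the lower bound, let $\psi\ne0$ be smooth with compact support in $(0,\infty)$. Put $v=\delta(\tau-s)$ and $k(s)=\psi(v)$. For large $\delta$, the support of $k$ lies in $(\tau/2,\tau)$, and (10) gives

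$$w(s)=\psi'(v)+\frac{\lambda_{01}+\lambda_{12}-\delta x}\delta\,\psi(v).$$

Take a local sequence with $\theta=w/G$ on the support of $k$ and $\theta=0$ elsewhere. Since $\theta$ is bounded, $dP_n^0=(1+\varphi_\theta/\sqrt n)\,dP$ and $P_n^1=P$ will do. Then $D=\int w\theta\,dF=V_0(w)$. By Lemma 3 and the integration by parts in (15), now with $H=G$,

$$\sigma\ge1-\frac{V(w)}{V_0(w)}=\frac{\int Sx(1-x)k^2\mu/G\,ds}{\int S\lambda w^2/G\,ds},\qquad G=\Big(\frac v{\delta\tau}\Big)^\gamma,\quad\mu=\frac{\gamma\delta}v .$$

Let $\delta\to\infty$. By (14), uniformly on the support of $k$, we have $x\to0$, $\delta x\to\lambda_{01}$ and $\lambda\to\lambda_{01}+\lambda_{02}$. There we also have $S(s)/S(\tau)\to1$ and $w\to\psi+\psi'$ uniformly. Therefore

$$\liminf\sigma\ \ge\ p\,\frac{\gamma\int_0^\infty\psi^2v^{-\gamma-1}dv}{\int_0^\infty(\psi+\psi')^2v^{-\gamma}dv}. \tag{17}$$

Now let $\psi$ approach $\psi_0(v)=v^{\gamma+1}e^{-v}$ by multiplying $\psi_0$ with smooth cutoff functions. Cutting off on $[\varepsilon,2\varepsilon]$ changes both integrals by $O(\varepsilon^{\gamma+1})$, and the error from the cutoff at infinity vanishes exponentially. Hence (17) also holds for $\psi_0$.

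Since $\psi_0+\psi_0'=(\gamma+1)v^\gamma e^{-v}$, the fraction in (17) equals

$$\frac{\gamma\int_0^\infty v^{\gamma+1}e^{-2v}dv}{(\gamma+1)^2\int_0^\infty v^\gamma e^{-2v}dv}=\frac\gamma{2(\gamma+1)} .$$

**Part 2.** Write $\lambda_{01}=\varepsilon$ and $v=3-s$, so that $G=v/3$. Take $k=v^2(1-v/6)$. Then $w=-k'+(1+\varepsilon-x)k=O(v)$, and so $V_0(w)<\infty$.

As $\varepsilon\to0$, we have $S\to1$ and $\lambda/\varepsilon=x/\varepsilon\to1-e^{-s}$ uniformly, by (14). Equation (11) and elementary integration give

$$\frac1\varepsilon\int_0^3w\,dF\to\int_0^3(k-k')(1-e^{-s})\,ds=\int_0^3k\,ds=\frac{45}8,$$

$$\frac{V(w)}\varepsilon\to3\int_0^3\frac{k^2+(1-e^{-s})k'^2}v\,ds=3\Big(\frac{919}{80}-\frac{19}2e^{-3}\Big),$$

$$\frac{r_{\rm OS}}\varepsilon\to\frac13\int_0^3v\,(1-e^{-s})\,ds=\frac13\Big(\frac52-e^{-3}\Big).$$

By Lemma 3, valid tests come arbitrarily close to the saving $1-r_{\rm OS}V(w)/(\int_0^3w\,dF)^2$. Neither the tests nor their savings depend on the value of the constant $\theta$. This expression tends to

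$$1-\Big(\frac8{45}\Big)^2\Big(\frac52-e^{-3}\Big)\Big(\frac{919}{80}-\frac{19}2e^{-3}\Big)=0.1470\ldots>\frac17 .\qquad∎$$

The last result does not use the Markov property.

**Theorem 3.** *Suppose that (5) holds. Then every valid test satisfies (6) along every local sequence with constant $\theta>0$. There are models satisfying (5), with uniform recruitment, no drop-out and arbitrarily small $r_{\rm OS}/r^*$, in which valid tests come arbitrarily close to equality in (6).*

*Proof.* **Upper bound.** The variable $L=\Lambda(T_{\rm OS})$ is standard exponential, and $h=\theta(1-L)=\theta M(\infty)$ meets the condition of Lemma 1. It suffices to show that, for every $s$,

$$\operatorname{Var}\big(\mathbb E[L\mid\mathcal F_s]\big)\le\mathbb P[T_{\rm PFS}\le s]. \tag{18}$$

Indeed, (18) gives $\int_0^tG_t\,dQ_h=\mathbb E[Q_h(c(t))]\le\theta^2\,\mathbb P[T_{\rm PFS}\le c(t)]$, which tends to $\theta^2r^*$ as $t\downarrow\tau$.

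If $\mathbb P[T_{\rm PFS}>s]=0$, then (18) follows from $\operatorname{Var}L=1$. Otherwise write $\mathbb P[T_{\rm PFS}>s]=e^{-q}$ and $\xi=\mathbb E[L\mid\mathcal F_s]$. On $\{T_{\rm PFS}>s\}$, $\xi$ equals a constant $a$, and $\xi\le a$ almost surely by (5). Thus $a\ge\mathbb E\xi=1$. Also $a\le1+q$, which is the largest mean of $L$ over an event of probability $e^{-q}$.

Next,

$$\mathbb E[(a-\xi)^2]\le\mathbb E[(a-L)_+^2;\,T_{\rm PFS}\le s]\le\mathbb E[(a-L)_+^2;\,L\le q].$$

The first step is Jensen's inequality. The second holds because both events have the same probability and $(a-L)_+^2$ is non-increasing in $L$. Hence

$$\operatorname{Var}\xi\le\Psi(a):=\mathbb E[(a-L)_+^2;\,L\le q]-(a-1)^2 .$$

Direct calculation gives $\Psi'(a)=2e^{-a}$ for $0\le a\le q$ and $\Psi'(a)=2e^{-q}(1+q-a)$ for $q\le a\le1+q$. Therefore $\Psi(a)\le\Psi(1+q)=1-e^{-q}$, which is (18).

**Sharpness.** Let $R$ be uniform on $[0,1]$ and let $0<\varepsilon<1/3$. Let $T_{\rm PFS}$ be uniform on $[0,\varepsilon]$ or on $[2,3]$, each with probability $1/2$. Put $T_{\rm OS}=T_{\rm PFS}+\ell$ with $\ell=1-2\varepsilon$. Condition (5) holds because earlier progression means earlier death. The choice $r_{\rm OS}=3\varepsilon/4$ gives $\tau=1$ and $r^*=(2-\varepsilon)/4$.

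Take $w(s)=G(s-\ell)$ on $[\ell,\ell+\varepsilon]$ and $w=0$ elsewhere. Let $M_{\rm PFS}$ and $F_{\rm PFS}$ be the PFS analogues of $M$ and $F$. Under $P$, we have $\varphi_w=\int_0^\varepsilon G\,dM_{\rm PFS}$, and so $Q_w(s)=\int_0^{s\wedge\varepsilon}G^2\,dF_{\rm PFS}$. Consequently,

$$V(w)=\int_0^\varepsilon G\,dF_{\rm PFS}=r^*=\int w\,dF .$$

Lemma 3 yields valid tests with power arbitrarily close to $\Phi(\frac12\theta\sqrt{r^*}-z_\alpha)$. The corresponding saving is $1-r_{\rm OS}/r^*=1-3\varepsilon/(2-\varepsilon)$, which tends to one as $\varepsilon\to0$. ∎
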